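\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\SW}{\mathtt{SW}}
\newcommand{\SWC}{\mathtt{SW}_{\mathtt{Corr}}}

\title{Every Non-Classical State Improves Social Welfare\\
in Some Game of Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

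\begin{document}
\maketitle

\begin{abstract}
Auletta, Ferraioli, Rai, Scarpa and Winter used examples to compare the social
welfare of correlated, quantum, belief-invariant and communication equilibria.
We determine how much any given finite-dimensional state $\rho$ of two or more
players can gain over the best (strategic-form) correlated equilibrium. Over
finite games with payoffs in $[0,1]$, the supremum of the gain per player is
$1-\kappa(\rho)$, where $\kappa(\rho)$ is the weight of the largest part of
$\rho$ that is commonly known to be classical. It is positive exactly when
$\rho$ is not diagonal in a product of local bases. If such a state is pure or
has full rank, the supremum is $1$, whether or not the state is entangled.

We also give a two-player game of fixed size, with one private bit, in which
the unique welfare-optimal communication equilibrium comes from a separable
state and pays each player $1-\eps$. Every correlated equilibrium pays $\eps$,
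and every failure of belief-invariance costs welfare at a linear rate.
Finally, each entangled state on $\CC^d\otimes\CC^d$ of full rank and full
operator Schmidt rank attains, in a suitable game, the same gap over all
separable states.
\end{abstract}

\section{Introduction}

Advice from a mediator can lead selfish players to better equilibria than they
reach alone \cite{Aum}. When the players have private types, the outcome
depends on what the mediator may do \cite{For}. A mediator who collects the
types implements a \emph{communication equilibrium}. The equilibrium is
\emph{belief-invariant} if the advice tells players nothing new about the types
of the others. A mediator who collects nothing can hand out classical signals,
which gives a \emph{correlated equilibrium}, or parts of a quantum state, which
gives a \emph{quantum equilibrium}.

Auletta, Ferraioli, Rai, Scarpa and Winter \cite{AFRSW} put these classes in one
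framework and, following Pappa et al.\ \cite{Pappa}, compared their social
welfare. They made three points, each with a different game: belief-invariant
equilibria can beat correlated ones; optimal welfare can require
belief-invariance (their Theorem~17); and a quantum equilibrium can be optimal
among all communication equilibria. The gaps in their examples are small
constant factors. They asked how large the quantum advantage can be, and
whether it obeys a bound like that for two-player nonlocal games, where the
ratio is $O(d)$ in local dimension $d$ \cite{Junge}.

There has been progress since. Groisman et al.\ \cite{GMMP} obtained unbounded
separations by increasing the number of players or by using large negative
payoffs. Banik et al.\ \cite{Banik} studied pure two-qubit states as welfare
resources, and Abbott, Mhalla and Pocreau \cite{AMP} separated access to a state
from black-box access to its correlations. Closest to our work, Wang, Scarpa and
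Winter \cite{WSW} showed that entanglement is not necessary. From a
pseudo-telepathy game with independent questions and classical value $c$, they
build a game and a separable state with average equilibrium payoff $1$, against
at most $c+\eps$ for correlated equilibria. Their payoffs include a side bet
whose stakes grow as $\eps\to0$, and their states are derived from a Bell
violation. We ask which states give an advantage, and how large it can be.

\paragraph{Our contribution.}
All our games are finite and have payoffs in $[0,1]$, all states are
finite-dimensional, and all equilibria are exact. Let $0<\eps\le1/3$.

First, we obtain the three phenomena of \cite{AFRSW} in one explicit game, with
a gap that approaches the whole payoff range (Theorem~\ref{thm:small}). It has
two players, ten and eight actions, and a single private bit. Its unique optimal
communication equilibrium pays each player $1-\eps$ and is implemented by a
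separable state on $\CC^4\otimes\CC^2$. Every correlated equilibrium pays
$\eps$. An equilibrium that leaks the bit by $\lambda$ in total variation loses
at least $(2-4\eps)\lambda$ in welfare. In particular, no function of the
dimension and of the numbers of players, types and actions bounds the
quantum-to-classical ratio. The game also secures the conclusion that
optimality can require belief-invariance. This is worth recording because
Theorem~17 of \cite{AFRSW}, in the version we consulted, has a counterexample
(Appendix~\ref{app}).

Our main result, Theorem~\ref{thm:main}, treats every state $\rho$ of $n\ge2$
players. It shows that
\[
  \sup_G\ \frac{\SW_\rho(G)-\SWC(G)}{n}=1-\kappa(\rho),
\]
where $\SW_\rho$ and $\SWC$ are the best equilibrium welfare with $\rho$ and with
arbitrary classical signals, and $\kappa$ is the classical weight of
Definition~\ref{def:kappa}. Three types per player suffice. So every state that
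is not diagonal in a product of local bases beats all correlated equilibria in
some game, and by an arbitrarily large ratio. If $\kappa(\rho)=0$ and one
passive player is added, we can also make the quantum equilibrium optimal among
all communication equilibria, and every non-belief-invariant equilibrium
suboptimal (Corollary~\ref{cor:opt}).

Lastly, we compare entangled with separable advice. Every entangled state on
$\CC^d\otimes\CC^d$ of full rank and full operator Schmidt rank earns $1-\eps$ in
a game where all separable states earn $\eps$ (Theorem~\ref{thm:ent}). This
includes states that violate no Bell inequality.

\paragraph{Related ideas.}
Classical advice lists an action for every type, and so may reveal more than a
quantum system does. This is the mechanism of \cite{WSW}, and it underlies our
results too. Our small game shares with theirs a typeless player holding a
classical register. Its state is a noisy random access code \cite{ANTV}, as in
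parity-oblivious multiplexing \cite{POM}. The general construction uses proper
scoring rules \cite{Sav}. Its new ingredient is that kinks in a scoring rule
repel the posteriors of an optimal quantum measurement (Lemma~\ref{lem:kink}).
The states that turn out to be useless are those singled out by the
no-local-broadcasting theorem \cite{PHH}. Unbounded ratios between correlated and
Nash equilibria of small games appear in \cite{AMT}. Entanglement can be
certified without Bell violations by quantum questions \cite{Bus} or by
noncontextuality inequalities \cite{ZSS}; Theorem~\ref{thm:ent} uses incentives
instead.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:tests} describes
the form that all our games take. Section~\ref{sec:small} analyses the small
game, Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:ent}
deals with entanglement. Section~\ref{sec:concl} lists open problems.

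\section{Preliminaries}\label{sec:prel}

\subsection{Games and equilibria}

We use the framework of \cite{AFRSW}. A game $G$ has $n\ge2$ players, finite sets
$T=\prod_iT_i$ and $A=\prod_iA_i$ of type and action profiles, a prior on $T$,
and payoffs $v_i\colon T\times A\to[0,1]$. The social welfare $\SW$ of a solution
is the sum of the expected payoffs.

\begin{itemize}
\item A (canonical) \emph{communication equilibrium} is a conditional
distribution $Q(\av\mid\tv)$ such that no type of any player gains by
misreporting, by disobeying the recommended action, or both. It is
\emph{belief-invariant} if, for each $j$, the marginal
$\sum_{a_j}Q(\av\mid\tv)$ does not depend on $t_j$. Changing types one at a time
shows that this agrees with the definition by subsets of players.
\item A \emph{correlated solution} is a distribution $\mu$ on profiles $\sigma$
of maps $\sigma_i\colon T_i\to A_i$, sampled independently of the types. Player
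$i$ sees $\sigma_i$ and plays $\sigma_i(t_i)$. It is an equilibrium if no type
gains by playing otherwise. Every equilibrium with type-independent classical
signals can be put in this standard form \cite[Section~3.3]{AFRSW}.
\item A \emph{quantum solution} consists of a state $\rho$ on
$\bigotimes_i\mathcal H_i$ and a POVM $(M^{t_i}_{a_i})_{a_i}$ on $\mathcal H_i$
for each type of each player. It is an equilibrium if no type gains by using
another POVM.
\end{itemize}

Correlated and quantum equilibria induce belief-invariant communication
equilibria. We write $\SWC(G)$ for the best welfare of a correlated equilibrium,
and $\SW_\rho(G)$ for the best welfare of a quantum equilibrium with state
$\rho$. Such equilibria exist, since the players can ignore $\rho$ and play a
Nash equilibrium.

Let $\rho_i$ be the marginal of $\rho$ on $\mathcal H_i$. POVMs can be compressed
to the support of $\rho_i$, or extended from it, without changing any
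probability. We may therefore assume that each $\rho_i$ is positive definite
whenever this is convenient.

\subsection{The classical weight of a state}

A state is \emph{classical} if it is diagonal in a tensor product of orthonormal
bases of the $\mathcal H_i$.

\begin{definition}[Classical weight]\label{def:kappa}
A \emph{splitting} of $\rho$ consists of orthonormal families
$\{\ket c:c\in L_i\}$ in $\mathcal H_i$, possibly empty, and a decomposition
\[
 \rho=\sum_{\cv\in L_1\times\dots\times L_n}
 p(\cv)\,\proj{c_1}\otimes\dots\otimes\proj{c_n}\;+\;\rho' .
\]
Here $p\ge0$, and $\rho'\ge0$ is supported on the range of
$\bigotimes_i(I-\Pi_i)$, where $\Pi_i=\sum_{c\in L_i}\proj c$. The \emph{weight}
of the splitting is $1-\Tr\rho'$. We let $\kappa(\rho)$ be the supremum of the
weights of all splittings.
\end{definition}

If the players measure the $\Pi_i$, they all get the same result, so it is common
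knowledge whether they are in the classical part.

\begin{lemma}\label{lem:split}
Every state has a splitting with $\rho'=0$ or $\kappa(\rho'/\Tr\rho')=0$.
\end{lemma}
\begin{proof}
Take a splitting in which $\rho'$ has least rank. Suppose that $\rho'\neq0$ and
that $\rho'/\Tr\rho'$ has a splitting of positive weight. Discard from the latter
the vectors of probability zero. The remaining vectors lie in the supports of the
marginals of $\rho'$, so they are orthogonal to those of the first splitting.
Joining the families gives a splitting of $\rho$ whose remainder has smaller
rank, a contradiction.
\end{proof}

\section{From tests to games}\label{sec:tests}

\subsection{Cooperative actions and challenges}

\begin{definition}[Test]
A \emph{test} has finite type sets, with the uniform prior on $T$. Each type of
each player has two disjoint, finite, nonempty sets of actions:
\emph{cooperative actions} and \emph{challenges}. Player $i$ has a real
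\emph{score} $u_i(\tv,\av)$, defined whenever all the other players cooperate.
A correlated or quantum solution \emph{passes} the test if everybody always
cooperates, and no type can raise its expected score by a unilateral deviation,
which may use challenges.
\end{definition}

Fix $U>0$ with $|u_i|\le U$ for all $i$. For $0<\eps\le1/3$ and
$0<\delta\le\eps/U$, define the game $G_{\eps,\delta}$ by
\begin{equation}\label{eq:game}
 v_i(\tv,\av)=\begin{cases}
 1-\eps+\delta\,u_i(\tv,\av)&\text{if all players other than $i$ cooperate},\\
 \eps&\text{if $i$ and some other player challenge},\\
 0&\text{if $i$ cooperates and some other player challenges}.
 \end{cases}
\end{equation}
The first line lies in $[1-2\eps,1]$. By duplicating challenges we can give all
types of a player equally many actions, so this is a game in the sense of
Section~\ref{sec:prel}. A solution that passes the test is an equilibrium of
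$G_{\eps,\delta}$ and pays each player at least $1-2\eps$. The next lemma is a
strong converse for correlated solutions.

\begin{lemma}\label{lem:amp}
Suppose that no correlated solution passes the test, and fix $\eps$. If $\delta$
is small enough, then in every correlated equilibrium of $G_{\eps,\delta}$ all
players always challenge, and so each receives $\eps$.
\end{lemma}
\begin{proof}
Call $\sigma$ \emph{cooperative} if all its entries $\sigma_i(t_i)$ are
cooperative, and \emph{mixed} if it has entries of both kinds. A distribution
$\nu$ on cooperative profiles passes exactly when none of the finitely many
numbers
\begin{equation}\label{eq:viol}
 \sum_{\sigma_{-i}}\nu(\sigma)\,\EE_{\tv_{-i}}
 \bigl[u_i(\tv,a_i,\sigma_{-i}(\tv_{-i}))-u_i(\tv,\sigma(\tv))\bigr],
\end{equation}
indexed by $(i,t_i,\sigma_i,a_i)$, is positive. By compactness there is
$\gamma>0$ such that, for every $\nu$, one of them is at least $\gamma$.

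Let $\mu$ be a correlated equilibrium, with mass $h$ on cooperative profiles and
$m$ on mixed ones. If $h>0$, let $\nu$ be $\mu$ conditioned on the cooperative
profiles, and take a deviation for which \eqref{eq:viol} is at least $\gamma$. It
applies only when the advice $\sigma_i$ is entirely cooperative, hence only on
cooperative and mixed profiles. Replacing a cooperative action never loses more
than $2\delta U$. The deviation therefore gains at least
$\delta\gamma h-2\delta Um$, so
\begin{equation}\label{eq:hm}
 \gamma h\le 2Um .
\end{equation}
This also holds if $h=0$.

Next let player $i$ replace every cooperative recommendation by a challenge. This
gains $\eps$ when $i$ was to cooperate and another player challenges. It loses at
most $2\delta U$ when all were to cooperate, and changes nothing otherwise. As
$n\ge2$, each mixed $\sigma$ has a type profile at which one player cooperates
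and another challenges. Summing the equilibrium conditions over $i$ gives
\[
 \frac{\eps m}{|T|}\le 2n\delta U(h+m)
 \le 2n\delta U\Bigl(1+\frac{2U}{\gamma}\Bigr)m .
\]
For small $\delta$ this forces $m=0$, and then $h=0$ by \eqref{eq:hm}.
\end{proof}

\begin{remark}\label{rem:fee}
The hypothesis of the lemma persists if the scores of all challenges are lowered
by $\gamma/2$. A quantum solution that passed before still passes, and any
deviation from it that challenges with positive probability is now strictly
worse. So the gaps obtained from Lemma~\ref{lem:amp} do not depend on ties
between cooperating and challenging.
\end{remark}

\subsection{Fair bets enforce belief-invariance}

Consider a communication equilibrium of $G_{\eps,\delta}$, a type $t_i$, a
cooperative action $a$ and a challenge $a'$. Let $E$ be the event that $i$ is told
$a$ and all others cooperate, and $E'$ the event that $i$ is told $a$ and some
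other player challenges. Switching from $a$ to $a'$ must not pay, so
\begin{equation}\label{eq:obey}
 \delta\,\EE\bigl[\bigl(u_i(\tv,a',\av_{-i})-u_i(\tv,a,\av_{-i})\bigr)
 \one[E]\bigm|t_i\bigr]+\eps\Pr[E'\mid t_i]\le0 .
\end{equation}

A \emph{fair bet} of player $i$ is a function
\[
 f=\bigl(\one[t_j=s]-\one[t_j=s']\bigr)\cdot
 \one\bigl[(t_l,a_l)=(t^\circ_l,a^\circ_l)\text{ for all }l\ne i,j\bigr],
\]
where $j\ne i$, $s,s'\in T_j$, and the pairs $(t_l^\circ,a_l^\circ)$ are fixed.
The choice $s=s'$ gives $f=0$. To \emph{complete} a test, we add, for each
cooperative action $a$ of each type and each fair bet $f$, a challenge whose
score is that of $a$ plus $f$.

\begin{lemma}\label{lem:bets}
A test and its completion are passed by the same quantum solutions. In the game
$G_{\eps,\delta}$ of the completion, no communication equilibrium ever has one
player cooperate while another challenges. Moreover, a communication equilibrium
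in which all players always cooperate is belief-invariant.
\end{lemma}
\begin{proof}
The POVMs of the types $s$ and $s'$ both sum to $I$. In a quantum solution, $f$
therefore has mean zero given any outcome of any measurement of player $i$. So a
new challenge scores the same as the action it comes from.

The second claim is \eqref{eq:obey} with $f=0$. For the third, \eqref{eq:obey}
with general $f$ gives
$\sum_{a_j}Q(\av\mid s,\tv_{-j})\le\sum_{a_j}Q(\av\mid s',\tv_{-j})$ for all
$\tv_{-j}$ and $\av_{-j}$. Exchanging $s$ and $s'$ gives equality.
\end{proof}

\section{A separable state can outperform all other equilibria}\label{sec:small}

Alice has one type, and her cooperative actions are the pairs
$k=(k_0,k_1)\in\{\pm1\}^2$. Bob has a uniform type $y\in\{0,1\}$, and his
cooperative actions are $b\in\{\pm1\}$. The scores are as follows, with one
challenge for each function listed.
\[
\renewcommand{\arraystretch}{1.3}
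\begin{array}{l|l|l}
 &\text{cooperative score}&\text{scores of the challenges}\\\hline
 \text{Alice}&0&\pm(-1)^y\\
 &&\one[y=j]\,(2cb-1),\quad j\in\{0,1\},\ c=\pm1\\\hline
 \text{Bob}&s_y(k,b):=2bk_y-1&\pm k_0k_1\\
 &&s_0(k,b_0)+s_1(k,b_1)+\tfrac12,\quad b_0,b_1=\pm1
\end{array}
\]
All scores have absolute value at most $6$. Let $G^\star_\eps$ be the game
\eqref{eq:game} with $\delta=\eps/6$. Alice has ten actions and Bob has eight.

Let $O_0$ and $O_1$ be the Pauli $Z$ and $X$ matrices, and consider the separable
state
\[
 \rho^\star=\frac14\sum_k\proj k\otimes
 \frac12\Bigl(I+\frac{k_0O_0+k_1O_1}{2}\Bigr).
\]
If Alice reads $k$ and Bob measures $O_y$, they produce the correlation
$Q^\star(k,b\mid y)=(2+bk_y)/16$.

\begin{lemma}\label{lem:star}
This solution passes the test, and every type has expected score $0$.
\end{lemma}
\begin{proof}
Any measurement of Alice amounts to a random function of $k$. Given $k$, the type
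$y$ is uniform and $\EE[b\mid k,y]=k_y/2$. Her challenges thus have conditional
mean $0$ or $(ck_j-1)/2\le0$.

For a function $g$ of $k$, put
$R[g]=\frac18\sum_kg(k)\bigl(I+(k_0O_0+k_1O_1)/2\bigr)$. An effect $N$ of Bob
followed by an action with score $g$ contributes $\Tr NR[g]$ to his expected
score. We have $R[1]=I/2$, $R[k_y]=O_y/4$ and $R[k_0k_1]=0$. His three kinds of
action therefore have the operators
\[
 \tfrac12(bO_y-I),\qquad 0,\qquad\tfrac12\bigl(b_0O_0+b_1O_1-\tfrac32I\bigr).
\]
All are negative semidefinite, because $\sqrt2<3/2$. No POVM scores more than $0$,
and measuring $O_y$ scores $0$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Every communication equilibrium of $G^\star_\eps$ has the form
$wQ^\star+(1-w)Q'$, where $w\in[0,1]$ and both players always challenge under
$Q'$.
\end{lemma}
\begin{proof}
Let $Q$ be an equilibrium; $k$ and $b$ will range over cooperative actions only.
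Apply \eqref{eq:obey} to Alice when she is told $k$. The two challenges
$\pm(-1)^y$ show that Bob never challenges when she cooperates, and that
$q(k):=\sum_bQ(k,b\mid y)$ does not depend on $y$. The challenge with
$(j,c)=(y,k_y)$ gives
\begin{equation}\label{eq:A}
 \sum_bQ(k,b\mid y)\,s_y(k,b)\le0\qquad\text{for all }k,y.
\end{equation}
For Bob, of type $y$ and told $b$, the challenges $\pm k_0k_1$ give
\begin{equation}\label{eq:B}
 \sum_kQ(k,b\mid y)\,s_y(k,b)\ge\Bigl|\sum_kQ(k,b\mid y)\,k_0k_1\Bigr|
 +6\,Q(\text{Alice challenges},\,b\mid y).
\end{equation}
The left side of \eqref{eq:A}, summed over $k$, equals the left side of
\eqref{eq:B}, summed over $b$. Hence both sides of all these inequalities vanish.
In particular, Alice never challenges when Bob cooperates, and
$\sum_kq(k)k_0k_1=0$.

The score $s_y$ is $1$ for $b=k_y$ and $-3$ otherwise. Equality in \eqref{eq:A}
thus means that $Q(k,b\mid y)=q(k)(2+bk_y)/4$. The left side of \eqref{eq:B}
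becomes $\frac{3b}4\sum_kq(k)k_y$, so $\sum_kq(k)k_y=0$ for both $y$. All
nonconstant Fourier coefficients of $q$ vanish, and $q$ is a constant $w/4$.
\end{proof}

Let $\lambda(Q)$ be the total variation distance between the distributions of
Alice's advice for $y=0$ and for $y=1$. Since Alice has one type, $Q$ is
belief-invariant exactly when $\lambda(Q)=0$.

\begin{theorem}\label{thm:small}
For $0<\eps\le1/3$, the game $G^\star_\eps$ has the following properties.
\begin{enumerate}
\item[(a)] $Q^\star$ is the unique communication equilibrium of maximum welfare.
It is a quantum equilibrium with the separable state $\rho^\star$, and it pays
each player $1-\eps$.
\item[(b)] Every communication equilibrium satisfies
$\SW(Q)\le2(1-\eps)-(2-4\eps)\lambda(Q)$. Equality is attained for every value of
$\lambda(Q)$ in $[0,1]$.
\item[(c)] Every correlated equilibrium pays each player $\eps$.
\end{enumerate}
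\end{theorem}
\begin{proof}
In the notation of Lemma~\ref{lem:rigid}, we have
$\SW(Q)=2(1-\eps)-(2-4\eps)(1-w)$ and $\lambda(Q)\le1-w$. With
Lemma~\ref{lem:star}, this gives (a) and the inequality in (b). Any $Q'$ under
which both players always challenge is an equilibrium. Choose one in which
Alice's challenge determines $y$. Its mixtures with $Q^\star$ are equilibria by
convexity, and they have $\lambda=1-w$.

For (c), consider a correlated equilibrium in which Bob's advice is
$(b_0,b_1)$, one action for each type. By Lemma~\ref{lem:rigid}, with probability
$w$ Alice's action, $b_0$ and $b_1$ are all cooperative, and otherwise they are all
challenges. In the first case, let Bob of type $0$ play the challenge indexed by
$(b_0,b_1)$. This adds $s_1(k,b_1)+\frac12$ to his score. As $s_1$ has mean zero
under $Q^\star(\cdot\mid1)$, he gains $\delta w/2$. Therefore $w=0$.
\end{proof}

\section{Impact of an arbitrary state on social welfare}\label{sec:main}

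With classical advice and independent types, a player's belief about the others
is the same whatever his type. With quantum advice, it depends on what he
measures. We will give each player two types that cooperate only at certain
beliefs, and arrange that the two sets of beliefs meet only where the state is
classical.

\subsection{Optimal measurements can avoid prescribed beliefs}

Let $\Omega$ be a finite set and $\Delta\subset\RR^\Omega$ the simplex of
distributions on it. For a finite set $Z\subset\Delta$, define a norm on
$\RR^\Omega$ by
\[
 \varphi_Z(x)=\|x\|_2+\sum_{z\in Z}\|x-(\one\cdot x)\,z\|_2 ,
\]
where $\one$ is the all-ones vector. Let
$\mathcal G_Z=\{g: g\cdot x\le\varphi_Z(x)\text{ for all }x\}$. We say that
$g\in\mathcal G_Z$ \emph{touches} $\beta\in\Delta$ if
$g\cdot\beta=\varphi_Z(\beta)$. Every $\beta$ is touched by some $g$. Every $g$
touches at most one $\beta$, since $\varphi_Z$ is strictly convex on $\Delta$.

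Let $(R_\omega)_{\omega\in\Omega}$ be positive semidefinite operators on a nonzero
space, with positive definite sum $R$. Write $R[g]=\sum_\omega g_\omega R_\omega$
and $x(N)=(\Tr NR_\omega)_\omega$. The \emph{posterior} of a nonzero effect $N$ is
$x(N)/\Tr NR\in\Delta$.

We use the optimality condition of Holevo and of Yuen, Kennedy and Lax
\cite{Hol,YKL}. If finitely many Hermitian operators $Y_a$ are given and a POVM
$(N_a)$ maximizes $\sum_a\Tr N_aY_a$, then there is a Hermitian $\Lambda$ with
$Y_aN_a=\Lambda N_a$ for all $a$.

\begin{lemma}\label{lem:kink}
Suppose that the $R_\omega$ have no common eigenvector. For every finite
$Z\subset\Delta$, there is a POVM with nonzero effects that maximizes
$\sum_a\varphi_Z(x(N_a))$ over all finite POVMs and has no posterior in $Z$.
\end{lemma}
\begin{proof}
Let $d$ be the dimension. The pairs $(\tau,\varphi_Z(x(\tau)))$, with $\tau$ a
density operator, form a compact set, so their convex hull is compact. Finite
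POVMs correspond to convex decompositions of $I/d$. By homogeneity of
$\varphi_Z$, a maximizer therefore exists. Dropping zero effects and adding up
effects with equal posteriors does not change its value. So we may index its
effects $N_\beta$ by their posteriors.

Suppose that some $z\in Z$ is among these posteriors. Choose
$g_z\in\mathcal G_{Z\setminus\{z\}}$ touching $z$. If $e\cdot z=0$ and
$\|e\|_2\le1$, then $e\cdot x\le\|x-(\one\cdot x)z\|_2$ for all $x$. Hence both
$g_z$ and $g_z+e$ lie in $\mathcal G_Z$ and touch $z$. For each other posterior
$\beta$, choose $g_\beta\in\mathcal G_Z$ touching $\beta$.

Split $N_z$ into two equal halves, and attach to them the vectors $g_z$ and
$g_z+e$. Attach $g_\beta$ to each other effect. For any POVM $(N'_a)$ with the
same outcomes as this split POVM,
\[
 \sum_a\Tr N'_aR[g_a]\le\sum_a\varphi_Z(x(N'_a))\le\sum_\beta\varphi_Z(x(N_\beta)),
\]
and the split POVM attains equality. The optimality condition now gives
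\[
 R[e]\,N_z=0,\qquad N_\beta\,R[g_z-g_\beta]\,N_z=0\quad(\beta\ne z).
\]
By scaling, the first identity holds for all $e$ orthogonal to $z$. Taking
$e=g-(g\cdot z)\one$, we obtain
\begin{equation}\label{eq:eig}
 R[g]\,N_z=(g\cdot z)\,RN_z\qquad\text{for all }g\in\RR^\Omega .
\end{equation}
The second identity then reads $\bigl((g_z-g_\beta)\cdot z\bigr)N_\beta RN_z=0$.
The scalar is positive, because $g_\beta$ does not touch $z$. Thus
$N_\beta RN_z=0$ for $\beta\ne z$, and summing over all effects gives
$RN_z=N_zRN_z$.

So the range of $N_z$ is invariant under $R$ and contains an eigenvector $v$ of
$R$. By \eqref{eq:eig}, $R_\omega v=z_\omega Rv$ for all $\omega$. Then $v$ is a
common eigenvector, a contradiction.
\end{proof}

\subsection{A test for every state of classical weight zero}

\begin{proposition}\label{prop:test}
If $\kappa(\rho)=0$, there is a test with three types per player that is passed by
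a quantum solution with state $\rho$ and by no correlated solution.
\end{proposition}
\begin{proof}
We assume that each $\rho_i$ is positive definite.

\emph{Labels.}
Let $\mathcal S_i=\{\Tr_{-i}[(I\otimes X)\rho]\}$, where $X$ ranges over the
Hermitian operators on the systems other than $i$. Choose a maximal orthonormal
family $\{\ket c:c\in C_i\}$ of common eigenvectors of $\mathcal S_i$; it may be
empty. Its orthogonal complement $\mathcal K_i$ is invariant under $\mathcal S_i$
and contains no common eigenvector. The \emph{labels} of player $i$ are the
elements of $C_i\cup\{*\}$. Put $P^i_c=\proj c$ for $c\in C_i$, and let $P^i_*$
project onto $\mathcal K_i$. These projections commute with $\mathcal S_i$. Since
$\rho$ is a sum of terms $S\otimes X$ with $S\in\mathcal S_i$, they commute with
$\rho$. Writing $P_\cv=\bigotimes_iP^i_{c_i}$ for a label profile $\cv$, we get
\begin{equation}\label{eq:blocks}
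 \rho=\sum_\cv P_\cv\,\rho\,P_\cv .
\end{equation}

\emph{Types and messages.}
The types are $\mathsf r$, $0$ and $1$. Type $\mathsf r$ of player $j$ measures a
finite POVM $(E^j_k)_k$ whose effects span the Hermitian operators on
$\mathcal H_j$. Its cooperative actions are the outcomes $k$. It has one
challenge, and its score is always $0$. Types $0$ and $1$ will measure refinements
of $(P^j_c)_c$, so each of their cooperative actions will carry a label.

The \emph{message} of a cooperating player $j$ is $(\mathsf r,k)$ if he has type
$\mathsf r$ and plays $k$. It is $(y,c)$ if he has type $y\in\{0,1\}$ and plays an
action with label $c$. Put $F^j_{(\mathsf r,k)}=E^j_k$ and $F^j_{(y,c)}=P^j_c$.

Fix player $i$, whose index we now drop where possible. Let $\Omega$ be the set of
message profiles of the other players, and set
\[
 R_\omega=3^{-(n-1)}\,\Tr_{-i}\Bigl[\Bigl(I\otimes
 \bigotimes_{j\ne i}F^j_{\omega_j}\Bigr)\rho\Bigr].
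\]
These operators are positive semidefinite, sum to $\rho_i$ and span
$\mathcal S_i$. They do not depend on the refinements still to be chosen. The
probability that $i$ observes an effect $N$ and the others send $\omega$ is
$\Tr NR_\omega$.

\emph{Measurements and scores.}
Let $Z_0$ be the set of posteriors of the effects $\proj c$, $c\in C_i$. Apply
Lemma~\ref{lem:kink} to the restrictions of the $R_\omega$ to $\mathcal K_i$, with
the set $Z_0$. This gives a POVM $N^0$ on $\mathcal K_i$; let $Z_1$ be its set of
posteriors. Apply the lemma again with the set $Z_1$, to get a POVM $N^1$ with set
of posteriors $Z_2$. If $\mathcal K_i=0$, both POVMs are empty. In all cases,
\begin{equation}\label{eq:disj}
 Z_1\cap(Z_0\cup Z_2)=\emptyset .
\end{equation}
Type $y\in\{0,1\}$ measures the POVM made of the $\proj c$, with label $c$, and
the effects of $N^y$, with label $*$. The outcomes are its cooperative actions.
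For an outcome $a$ with posterior $\beta_a$, choose $g_a\in\mathcal G_{Z_y}$
touching $\beta_a$, and let $a$ score $(g_a)_\omega$. For now, also give type $y$
a challenge with score $g_\omega$ for \emph{every} $g\in\mathcal G_{Z_y}$.

\emph{The quantum solution passes.}
Type $\mathsf r$ is indifferent. Suppose that type $y$ uses a finite POVM $(N_a)$
followed by any actions. Its expected score is at most
$\sum_a\varphi_{Z_y}(x(N_a))$. The $R_\omega$ are block diagonal, so
\[
 x(N_a)=\sum_{c\in C_i}\langle c|N_a|c\rangle\,x(\proj c)+x(P_*N_aP_*).
\]
By the triangle inequality, the expected score is at most
\[
 \sum_{c\in C_i}\varphi_{Z_y}\bigl(x(\proj c)\bigr)
 +\sum_a\varphi_{Z_y}\bigl(x(P_*N_aP_*)\bigr).
\]
The $P_*N_aP_*$ form a POVM on $\mathcal K_i$, so the last sum is at most its
value for $N^y$. The prescribed measurement attains the resulting bound.

\emph{No correlated solution passes.}
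Suppose that $\mu$ does. Take an advice $\sigma_i$ of positive probability, and
let $\beta$ be the conditional distribution of $\omega$ given $\sigma_i$. It does
not depend on $t_i$. Type $y$ has no profitable challenge, so
$g_{\sigma_i(y)}\cdot\beta\ge\varphi_{Z_y}(\beta)$. Thus $g_{\sigma_i(y)}$ touches
$\beta$, and we conclude that
\[
 \beta_{\sigma_i(0)}=\beta=\beta_{\sigma_i(1)} .
\]
The right side lies in $Z_0\cup Z_2$. By \eqref{eq:disj}, $\sigma_i(0)$ cannot have
label $*$. So the set $L_i$ of values that $\sigma_i(0)$ takes with positive
probability is a nonempty subset of $C_i$, for every $i$.

Let $\cv$ be a label profile with $\Tr\rho P_\cv>0$ and with $c_i\in L_i$ for some
$i$. The posterior of $\proj{c_i}$ gives positive probability to the message
profile $((0,c_j))_{j\ne i}$. This posterior is also the conditional distribution
of $\omega$ under $\mu$, given an advice with $\sigma_i(0)=c_i$. Hence $c_j\in L_j$
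for all $j$. It follows that each nonzero block in \eqref{eq:blocks} has either
all of its labels in the sets $L_j$ or none of them. This is a splitting of $\rho$
of weight $\sum_{c\in L_1}\langle c|\rho_1|c\rangle>0$, contrary to
$\kappa(\rho)=0$.

\emph{Finitely many challenges suffice.}
The distributions on cooperative profiles form a compact simplex. Those for which
a given challenge is never profitable form a closed subset. We have just shown
that these subsets have empty intersection, so finitely many of them do. Keep the
corresponding challenges, and at least one for each type. The quantum solution
still passes.
\end{proof}

\subsection{The exact advantage of a state}

\begin{theorem}\label{thm:main}
For every finite-dimensional state $\rho$ of $n\ge2$ players,
\[
 \sup_G\bigl(\SW_\rho(G)-\SWC(G)\bigr)=n\bigl(1-\kappa(\rho)\bigr),
\]
where $G$ ranges over the finite $n$-player games with payoffs in $[0,1]$.
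Moreover, for each $0<\eps\le1/3$ there is such a game, with three types per
player and the uniform prior, in which
\begin{enumerate}
\item[(a)] every correlated equilibrium pays each player $\eps$, and
\item[(b)] a quantum equilibrium with state $\rho$ pays each player at least
$(1-\kappa(\rho))(1-2\eps)$.
\end{enumerate}
The action sets and the measurements do not depend on $\eps$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Take a splitting of weight $w>0$, a game, and a quantum equilibrium with state
$\rho$ and POVMs $M^{t_i}$. Consider the classical device that samples $\cv$ with
probability $p(\cv)/w$ and tells $c_i$ to player $i$, who then plays $a$ with
probability $\langle c_i|M^{t_i}_a|c_i\rangle$. A deviation $\chi(a\mid c_i)$ of
type $t_i$ can be copied in the quantum game by the POVM
\[
 N_a=\sum_{c\in L_i}\chi(a\mid c)\proj c+(I-\Pi_i)M^{t_i}_a(I-\Pi_i).
\]
This POVM changes nothing on $\rho'$, so its gain is $w$ times that of $\chi$. The
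classical device is therefore a correlated equilibrium. The part $\rho'$
contributes at most $n(1-w)$ to the welfare, so
\[
 \SW_\rho(G)\le w\,\SWC(G)+n(1-w)\le\SWC(G)+n(1-w).
\]
This is trivially true for $w=0$ as well.

\emph{Lower bound.}
Take the splitting of Lemma~\ref{lem:split}, and let $w_0$ be its weight. If
$\rho'=0$, then $\kappa(\rho)=1$ and the game with constant payoff $\eps$ will do.
Otherwise apply Proposition~\ref{prop:test} to $\rho'/\Tr\rho'$, and take
$G_{\eps,\delta}$ with $\delta$ as in Lemma~\ref{lem:amp}. This gives (a).

Let each player $i$ first measure $\{\Pi_i,I-\Pi_i\}$. On the first outcome he
challenges, and on the second he uses the measurement that passes the test. The
state $\rho$ commutes with the $\Pi_i$, and all players get the same outcome. So
the payoff of any deviation is a sum of two terms, one for each outcome. On the
first outcome the others challenge, and challenging is a best reply. On the second
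the prescribed measurement is a best reply. We thus have a quantum equilibrium,
and it pays each player at least $(1-w_0)(1-2\eps)$. Since $w_0\le\kappa(\rho)$,
this gives (b). Letting $\eps\to0$ and comparing with the upper bound proves the
formula, and also shows that $w_0=\kappa(\rho)$.
\end{proof}

\begin{corollary}
If $\rho$ is classical, then $\SW_\rho(G)\le\SWC(G)$ for every game. If it is not,
then $\kappa(\rho)<1$, and $\SW_\rho(G)/\SWC(G)$ is unbounded over games of a fixed
size, which depends on $\rho$. A non-classical state that is pure or has full rank
has $\kappa(\rho)=0$.
\end{corollary}
\begin{proof}
We saw that the supremum defining $\kappa$ is attained. So $\kappa(\rho)=1$
exactly when $\rho$ is classical, and the first two claims follow from the
theorem. If a splitting has weight strictly between $0$ and $1$, then $\rho$ has
rank at least two and is annihilated by the nonzero projection
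$\Pi_1\otimes(I-\Pi_2)\otimes I$. Such a state is neither pure nor of full rank.
\end{proof}

\subsection{Optimality among communication equilibria}

A \emph{passive} player has one type and one action, and needs no advice.

\begin{corollary}\label{cor:opt}
Let $\kappa(\rho)=0$ and $0<\eps\le1/3$. There is a game with payoffs in $[0,1]$,
for the $n$ players and one passive player, with the following properties. A
quantum equilibrium with state $\rho$ has welfare $(n+1)(1-\eps)$, which is the
maximum over all communication equilibria. Non-belief-invariant equilibria exist,
and all of them have smaller welfare. Every correlated equilibrium has welfare
$n\eps$.
\end{corollary}
\begin{proof}
Complete the test of Proposition~\ref{prop:test}. The quantum solution still
passes by Lemma~\ref{lem:bets}, and still no correlated solution does. Take
$\delta\le\eps/(nU)$ small enough for Lemma~\ref{lem:amp}. Pay the passive player
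$1-\eps-\delta\sum_iu_i$ if all $n$ players cooperate, and $0$ otherwise. This
changes no incentives, and correlated equilibria have welfare $n\eps$.

The payoffs sum to $(n+1)(1-\eps)$ when all $n$ players cooperate. Otherwise they
sum to at most $\max(1,n\eps)$, which is smaller. So the quantum equilibrium is
optimal, and all players always cooperate in every optimal equilibrium. By
Lemma~\ref{lem:bets}, such an equilibrium is belief-invariant. Finally, if all $n$
players always challenge and the challenge of player $1$ depends on $t_2$, we get
an equilibrium that is not belief-invariant.
\end{proof}

\section{Generic entangled states outperform all separable states}\label{sec:ent}

Let $\rho$ be a state on $\CC^d\otimes\CC^d$. It has \emph{full operator Schmidt
rank} if $\Gamma(X)=\Tr_1[(X\otimes I)\rho]$ is a bijection of the Hermitian
$d\times d$ matrices. The same then holds with the players exchanged. Almost all
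states have both full rank and full operator Schmidt rank.

\begin{proposition}\label{prop:ent}
If $\rho$ is entangled and has full rank and full operator Schmidt rank, then some
test is passed by a quantum solution with state $\rho$, with all expected scores
$0$, and by no quantum solution with a separable state.
\end{proposition}
\begin{proof}
\emph{The test.}
Since $\rho$ is entangled, there is a Hermitian $W$ with $\Tr W\rho<0$ and
$\Tr W(\alpha\otimes\alpha')>0$ for all states $\alpha,\alpha'$. We regard an
orthonormal basis of $\CC^d$ as a set of rank-one projections. Choose a finite
family $\mathcal B$ of bases, with union $\mathcal P$, such that:
\begin{enumerate}
\item[(i)] $\mathcal P$ spans the Hermitian matrices;
\item[(ii)] the tensors $P\otimes P'$, with $P\ne P'$ in a common basis of
$\mathcal B$, span the same real space as the tensors of all orthogonal pairs of
rank-one projections;
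\item[(iii)] $\Tr W(\alpha\otimes\alpha')>0$ for all $\alpha,\alpha'$ in the set
$\mathcal D$ of Hermitian matrices $\alpha$ with $\Tr\alpha=1$ and
$\Tr\alpha P\ge0$ for all $P\in\mathcal P$.
\end{enumerate}
Finitely many bases give (i) and (ii), and then $\mathcal D$ is compact. The
intersection of the sets $\mathcal D$ over all larger finite families is the set of
states. By compactness, some finite family also satisfies (iii).

Each player has a type for each $B\in\mathcal B$, with the $P\in B$ as cooperative
actions, and an \emph{auditor} type with one cooperative action. In the intended
solution, type $B$ measures in the basis $B$. For player $i$, let $\omega$ range
over the pairs $(t_j,a_j)$ of a type and a cooperative action of the other player
$j$. Put $R_\omega=|T_j|^{-1}\Tr_j[(I\otimes F_\omega)\rho]$, where $F_\omega$ is
the intended effect, acting on system $j$. By (i) and the Schmidt rank assumption,
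the map $g\mapsto R[g]$ is onto the Hermitian matrices. For each Hermitian $Y$, fix
$g_Y$ with $R[g_Y]=Y$. The scores, as functions of $\omega$, are these.
\begin{itemize}
\item Type $B$ scores $g_{P-I}$ with action $P$. It has one challenge, of score
$0$.
\item The auditor scores $0$ when cooperating. Its challenges score $g_{-P}$ for
$P\in\mathcal P$, and $\pm g$ for $g$ in a basis of the kernel of $g\mapsto R[g]$.
\end{itemize}
Every score $g$ has $R[g]\le0$, and the intended solution has expected scores $0$.
So it passes.

\emph{Structure of a passing solution.}
Let a state $\tau$ pass the test, with effects $M^{i,B}_P$ for type $B$ of player
$i$. Assume that its marginals $\tau_i$ are positive definite. Define $R'[g]$ from
this solution as $R[g]$ was defined from the intended one. Each challenge $g$ of the
auditor has $R'[g]\le0$, since otherwise he would play it on the positive
eigenspace. Thus $R'$ vanishes on the kernel of $R$, and
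\[
 R'[g]=\Theta_i(R[g])
\]
for a linear map $\Theta_i$ with $\Theta_i(P)\ge0$ for all $P\in\mathcal P$. Let
$D_i=\Theta_i(I)$, so that $0\le\Theta_i(P)\le D_i$. The marginal
$\tau_i=\Theta_i(\rho_i)$ is a linear combination of the $\Theta_i(P)$, so $D_i$ is
positive definite.

Type $B$ must score at least as much as its challenge, which means that
\[
 \sum_{P\ne P'\in B}\Tr M^{i,B}_P\,\Theta_i(P')\le0 .
\]
Hence $M^{i,B}_P\Theta_i(P')=0$ for $P\ne P'$ in $B$, and so
$M^{i,B}_PD_i=M^{i,B}_P\Theta_i(P)=\Theta_i(P)$. The linear map
$J_i(Y)=\Theta_i(Y)D_i^{-1}$ therefore satisfies $J_i(P)=M^{i,B}_P\ge0$ and
$J_i(I)=I$. By (i), its values are Hermitian. They commute with $D_i$, because
$J_i(Y)D_i$ is Hermitian too.

Define a Hermitian matrix $\tilde\rho$ of trace one by
\[
 \Tr\tilde\rho\,(X\otimes Y)=\Tr\tau\,\bigl(J_1(X)\otimes J_2(Y)\bigr).
\]
The adjoint of $J_i$ maps states into $\mathcal D$. If $\tau$ were separable, (iii)
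would give $\Tr W\tilde\rho>0$. It remains to prove that $\tilde\rho=\rho$.

\emph{Identifying $\tilde\rho$.}
We have $\Tr_1[(J_1(X)\otimes I)\tau]=\Theta_2(\Gamma(X))$. Indeed, for
$X\in\mathcal P$ this is an instance of $R'[g]=\Theta_2(R[g])$, and both sides are
linear in $X$. Consequently
\[
 \Tr\tilde\rho\,(X\otimes Y)=b(\Gamma(X),Y),\qquad\text{where}\quad
 b(Y',Y)=\Tr J_2(Y')D_2J_2(Y).
\]
The bilinear form $b$ is real and symmetric. It vanishes on distinct projections
from one basis of $\mathcal B$, and so by (ii) on all orthogonal pairs of rank-one
projections. We now use a standard argument for such forms. Define a Hermitian
$H_2$ by $b(Y,I)=\Tr H_2Y$. A spectral decomposition $Y=\sum_P\lambda_PP$ into
rank-one projections gives
\[
 b(Y,Y)=\sum_P\lambda_P^2\,b(P,P)=\sum_P\lambda_P^2\,b(P,I)=\Tr H_2Y^2 .
\]
By polarization, $b(Y',Y)=\frac12\Tr Y'\{H_2,Y\}$, where $\{\cdot,\cdot\}$ is the
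anticommutator. Thus $\tilde\rho=\frac12\{I\otimes H_2,\rho\}$. Exchanging the
players, we also get $\tilde\rho=\frac12\{H_1\otimes I,\rho\}$ for some $H_1$.
Since $\rho$ is positive definite, the map $X\mapsto\{X,\rho\}$ is injective. So
$H_1\otimes I=I\otimes H_2$, and this matrix must be a multiple of the identity.
Comparing traces gives $\tilde\rho=\rho$.
\end{proof}

\begin{theorem}\label{thm:ent}
Let $\rho$ be an entangled state on $\CC^d\otimes\CC^d$ of full rank and full
operator Schmidt rank, and let $0<\eps\le1/3$. There is a finite two-player game
with payoffs in $[0,1]$ in which a quantum equilibrium with state $\rho$ pays each
player $1-\eps$, while every quantum equilibrium with a separable state, of any
finite dimension, pays each player $\eps$.
\end{theorem}
\begin{proof}
Complete the test of Proposition~\ref{prop:ent} and take $G_{\eps,\delta}$ with
$\delta=\eps/U$. The claim about $\rho$ follows from Lemma~\ref{lem:bets}.

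Consider an equilibrium with a separable state $\tau$ whose marginals are positive
definite. Let $\Pi_i^{t_i}$ be the sum of the cooperative effects of type $t_i$. By
Lemma~\ref{lem:bets}, the positive operators $\Pi_1^{t_1}\otimes(I-\Pi_2^{t_2})$
and $(I-\Pi_1^{t_1})\otimes\Pi_2^{t_2}$ have expectation zero, so they annihilate
$\tau$. Hence
\[
 (\Pi_1^{t_1}\otimes I)\tau=(\Pi_1^{t_1}\otimes\Pi_2^{t_2})\tau
 =(I\otimes\Pi_2^{t_2})\tau\qquad\text{for all }t_1,t_2 .
\]
It follows that $\Pi_i^{t_i}\tau_i$ does not depend on $t_i$ and equals
$(\Pi_i^{t_i})^2\tau_i$. So $\Pi_i^{t_i}$ is a projection $\Pi_i$ that does not
depend on the type.

Suppose that the players cooperate with probability $w>0$. Then
$(\Pi_1\otimes\Pi_2)\tau(\Pi_1\otimes\Pi_2)/w$ is a separable state, and the
cooperative effects form POVMs on the ranges of the $\Pi_i$. This solution fails
the test, so some type can raise its score with another POVM on the range of
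$\Pi_i$. Use that POVM in the game, and keep the old effects on the range of
$I-\Pi_i$. The other player cooperates whenever the new POVM is used, so the payoff
rises by $w\delta$ times the gain in score. This contradicts equilibrium. Therefore
$w=0$, and both players always challenge.
\end{proof}

\paragraph{An example.}
The theorem covers the two-qubit Werner states $v\proj{\Psi^-}+(1-v)I/4$ for
$1/3<v<1$. For $v\le5/12$, these have a local hidden variable model for all POVMs
\cite{Bar}, so they give no advantage in any full coordination game.

\section{Conclusions and open problems}\label{sec:concl}

The largest welfare advantage of a state over classical signals, in games with
payoffs in $[0,1]$, is determined by its classical weight alone. It does not depend
on entanglement, on the dimension, or on the strength of the correlations. Several
questions remain.

\begin{enumerate}
\item \emph{Approximate equilibria.} Our games turn small incentives into large
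losses of welfare. How does the advantage of a state decay when the classical
players tolerate a fixed regret?
\item \emph{The size of the games.} The challenges in Proposition~\ref{prop:test}
come from a compactness argument. How many actions does a given state need?
\item \emph{The passive player.} Theorem~\ref{thm:small} has none. For which states
can this player be removed from Corollary~\ref{cor:opt}?
\item \emph{All entangled states.} Does every entangled state beat all separable
states in some game, without the rank assumptions of Theorem~\ref{thm:ent}?
\end{enumerate}

\appendix
\section{On Theorem 17 of Auletta et al.}\label{app}

The game in \cite[Section~4.2]{AFRSW} is symmetric and has uniform binary types.
If $t_1t_2=0$, the first player receives $1-\eps$, $2$, $0$ and $2-\eps$ at the
action profiles $00$, $01$, $10$ and $11$. If $t_1t_2=1$, both players receive $1$
when their actions differ, and $0$ otherwise. In the version we consulted,
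Theorem~17 says that every communication equilibrium of welfare at least $2-\eps$ is
correlated. The following example shows that this needs amending.

Let $0<\eps<1$ and $p=1/(2-\eps)>1/2$. A player who reports type $0$ is told $0$. If
exactly one player reports type $1$, he is told $1$ with probability $p$. If both
do, they are told $01$ or $10$ with equal probability.

For type $0$, action $0$ is dominant. Lying only lowers, from $p$ to $1/2$, the
chance that an opponent of type $1$ plays $1$, and this is a loss. For a truthful
type $1$, the advice $0$ is a best reply against either type of opponent, and the
advice $1$ is worth following because $(1-\eps)p\le1/2$. His payoff is
$\frac12[(1-\eps)(1-p)+1]$. After lying, he gets $\frac12(1-\eps+p)$ from action $0$,
which is the same amount, or $\frac12(1-p)$ from action $1$, which is less.

So this is a communication equilibrium. Its welfare is
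$2-\eps+\eps(p-\frac12)>2-\eps$. It is not belief-invariant, because $p\ne1/2$, and
so it is not correlated. None of our proofs relies on that theorem.

\end{document}
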